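\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Compensation rates in agricultural supply chains with an ample harvest: reconciling stability and the farmer's incentives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multidistributor-farmer game, distributors either buy from a price list with quantity discounts, or buy at cost and pay the farmer a compensation rate on each unsold kilogram. We ask whether this rate can be chosen so that some core allocation gives the farmer his best alternative revenue. We assume that the harvest exceeds the quantity that saturates the markets. We require neither concave revenues nor the sustainable compensation bound of the original model. A suitable rate exists for every population of distributors if and only if the farmer's margin per unsold kilogram is non-decreasing in the quantity sold. For all other price lists, we determine the exact share of his wholesale revenue that can be guaranteed. We then characterize the finite menus of rates, zero included, that serve every population. For $k\geq2$, every concave bill with markup $m$ admits a menu of $k$ rates if and only if $m\geq(2\cos\frac{\pi}{k+1})^{-(k+1)}$. A single menu for all these bills needs exactly $\lceil 1/m\rceil+1$ rates.
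\end{abstract}

\section{Introduction}

A farmer who agrees to supply distributors at cost gives up the margin that his price list would have earned him. The agreement can last only if he recovers that income and no group of participants gains by leaving. These two requirements can conflict, because the distributors remain free to pool their orders and buy at the listed price.

Cooperative game theory has long been used to study the stability of joint purchasing. Chen (2009) considers inventory centralization with quantity discounts, while Groote Schaarsberg et al.\ (2013) and Garc\'ia-Mart\'inez et al.\ (2022) allocate the savings of purchasing groups. The supplier becomes a player in Guardiola et al.\ (2007), and several suppliers are allowed in Guardiola et al.\ (2023).

Our starting point is the class of multidistributor-farmer games (MDF-games) of Bekolli et al.\ (2023). Distributors who cooperate with the farmer buy at cost and pay a fixed rate on the unsold part of the harvest. Those authors bound the rate by a condition called sustainable compensation (SC), assume that the harvest is not depleted, and propose two ways of rewarding the farmer. Their farmer compensation allocation (FC-allocation) is stable, but can leave him worse off than selling from the price list. Their minimal proportional compensation allocation (MPC-allocation) always satisfies him, but can be unstable. They characterize when the latter lies in the core, and the rates at which the farmer needs no transfer at all.

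In this paper we treat the rate as a decision of the agricultural cooperative. We call it \emph{viable} if some core allocation satisfies the farmer, and we ask: \emph{which price lists admit a viable rate whoever the distributors are, and how many rates must be posted in advance to be sure of including one?} A higher rate lowers the marginal price of the contract and expands sales. It also raises the charge for the unsold harvest, which can drive the distributors away.

We work throughout with an ample harvest, meaning one that exceeds the quantity saturating all markets. Under this assumption, and without SC, our contributions are the following.

\begin{itemize}
\item Two inequalities decide whether a rate is viable. When it is, an allocation based on one common price is both stable and satisfactory (Theorem \ref{core}).

\item Every population of distributors has a viable rate if and only if the quotient appearing in SC is a non-decreasing function of the quantity. The rate is then explicit (Theorem \ref{exist}). For every other price list, we find the exact share of the farmer's wholesale revenue that can be guaranteed (Theorem \ref{share}). We also determine when SC can exclude all viable rates (Proposition \ref{sc}).

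\item We characterize the finite menus that contain a viable rate for every population, allowing the rate zero, and construct a smallest one (Theorem \ref{menu}). For concave bills, we find its exact worst-case size at each markup (Theorem \ref{size}). For instance, three rates always suffice precisely when the markup is at least $25\%$.
\end{itemize}

Several tools come from earlier work. The common-price allocation adapts the constant returns equivalent allocation of Mas-Colell (1980); see also Moulin (1987). Offering a two-part tariff that reproduces the current bill at a lower marginal price is an idea of Willig (1978). Here, however, one parameter sets both parts of the tariff, so the marginal price need not fall. Finally, for concave bills our menu construction coincides with the iteration of Dinkelbach (1967), and we use a one-step estimate of Radzik (1998); see also Dadush et al.\ (2020). We include proofs of everything that we use.

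Section 2 fixes the game-theoretic notation. Section 3 recalls the model and characterizes viable rates. Section 4 studies their existence, Section 5 is devoted to menus, and Section 6 concludes.

\section{Preliminaries on cooperative games}

A TU-game $(M,v)$ is a finite set of players $M$ and a function $v:2^M\to\mathbb R$ with $v(\emptyset)=0$. For $x\in\mathbb R^M$ and $S\subseteq M$, write $x(S)=\sum_{i\in S}x_i$. The core is
\[
Core(M,v)=\{x\in\mathbb R^M:\ x(M)=v(M)\text{ and }x(S)\geq v(S)\text{ for all }S\subseteq M\},
\]
and its elements are called stable. Below, $N=\{1,\dots,n\}$ is the set of distributors, $0$ is the farmer, and $S_0=S\cup\{0\}$ for $S\subseteq N$.

\section{Stable compensation in multidistributor-farmer supply chains}

We use the data of Bekolli et al.\ (2023), separated into three parts.

\begin{itemize}
\item A \emph{farm} consists of a harvest $Q>0$, its cost $C>0$ and a price list $b:[0,Q]\to(0,\infty)$. The function $b$ is continuous and non-increasing, the \emph{bill} $B(q)=b(q)q$ is non-decreasing, and $b(Q)>c:=C/Q$. The \emph{markup} is $m=b(Q)/c-1>0$.

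\item A \emph{population} specifies a selling price $p_i$ and a transport cost $t_i>0$ for each $i\in N$. Both are continuous and non-increasing, $qp_i(q)$ and $qt_i(q)$ are non-decreasing, and $p_i(0)>t_i(0)+b(0)$. The \emph{net revenue} of $i$ is $R_i(q)=(p_i(q)-t_i(q))q$.

\item A \emph{rate} $a$, denoted by $\overline b$ in that paper, determines the payment
\[
K_a(q)=cq+a(Q-q)=C-(c-a)(Q-q)
\]
made for $q$ kilograms by distributors who cooperate with the farmer.
\end{itemize}

Rates are taken in $[0,c]$; we shall see that larger ones are never needed. Write $q_S=\sum_{i\in S}q_i$. The MDF-game has $v(\{0\})=0$ and, for $\emptyset\neq S\subseteq N$,
\[
v(S)=\max\Big\{\sum_{i\in S}R_i(q_i)-B(q_S)\Big\},\qquad
v(S_0)=\max\Big\{\sum_{i\in S}R_i(q_i)-K_a(q_S)\Big\},
\]
both maxima being over $q\in\mathbb R^S_+$ with $q_S\leq Q$.

Let $s_i$ be the smallest maximizer of $R_i$ on $[0,Q]$. Every population in this paper is required to satisfy

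\begin{description}
\item[(AH)] Ample harvest: $\sum_{i\in N}s_i<Q$.
\end{description}

Since $B$ and $K_a$ are non-decreasing, nothing is lost by restricting orders to $0\leq q_i\leq s_i$, and we do so. By AH, all these orders are feasible and none depletes the harvest. For a price $w\geq0$, put
\[
\pi_i(w)=\max_{0\leq q\leq s_i}\{R_i(q)-wq\},\qquad \pi_S=\sum_{i\in S}\pi_i .
\]
These functions are continuous and non-increasing, and
\begin{equation}\label{add}
v(S_0)=\pi_S(c-a)-aQ\qquad(\emptyset\neq S\subseteq N).
\end{equation}

With the farmer, distributor $i$ orders $d_i(a)$, the largest maximizer in $\pi_i(c-a)$. Without him, coalition $S$ places a fixed optimal order $q^S$. The farmer's revenues are $r(S)=B(q^S_S)$ and $r(S_0)=K_a(\sum_{i\in S}d_i(a))$. We call $r(N)$ his \emph{wholesale revenue}. Let
\[
y=\max_{\emptyset\neq S\subseteq N}q^S_S .
\]
Small orders are profitable, so $0<y<Q$. The farmer's best revenue over all coalitions is
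\[
\max_{\emptyset\neq S\subseteq N}\{r(S),r(S_0)\}=\max\{B(y),r(N_0)\}.
\]
This is the level that the MPC-allocation is designed to reach.

\begin{definition}
An allocation $x$ is \emph{satisfactory} if $r(N_0)+x_0\geq\max\{B(y),r(N_0)\}$. A rate is \emph{viable} if the core of its MDF-game contains a satisfactory allocation.
\end{definition}

The first lemma is the constant returns equivalent argument, in the form that we need.

\begin{lemma}\label{price}
Under AH, there is $w^*\geq b(Q)$ such that $\pi_N(w^*)=v(N)$ and $\pi_S(w^*)\geq v(S)$ for all $S\subseteq N$.
\end{lemma}

\begin{proof}
We have $\pi_N(b(0))\leq v(N)\leq\pi_N(b(Q))$, so some $w^*\in[b(Q),b(0)]$ satisfies $\pi_N(w^*)=v(N)$. Suppose that $v(S)>\pi_S(w^*)$. Then $b(q^S_S)<w^*$. Let $S$ keep its order, and let each other distributor order a maximizer in $\pi_i(w^*)$. The joint order is feasible and its unit price is below $w^*$. Hence $v(N)\geq v(S)+\pi_{N\setminus S}(w^*)>\pi_N(w^*)$, a contradiction.
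\end{proof}

A \emph{common-price allocation} gives $\pi_i(w)$ to every distributor, for one price $w$, and the rest of $v(N_0)$ to the farmer. Define
\[
W(a)=\sum_{i\in N}R_i(d_i(a))-v(N)=r(N_0)+v(N_0)-v(N).
\]

\begin{theorem}\label{core}
Consider a farm, a population with AH and a rate $a\in[0,c]$.
\begin{itemize}
\item[(i)] The core is non-empty if and only if $v(N_0)\geq v(N)$. The farmer's core payoffs then fill the interval $[0,v(N_0)-v(N)]$, and each is attained by a common-price allocation in the core.
\item[(ii)] The rate is viable if and only if $v(N_0)\geq v(N)$ and $W(a)\geq B(y)$.
\item[(iii)] As functions of $a$, $v(N_0)$ is non-increasing and $W$ is non-decreasing. Thus the viable rates form an interval, possibly empty.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The constraints of $\{0\}$ and $N$ give $0\leq x_0\leq v(N_0)-v(N)$. Conversely, take $x_0$ in this interval. By \eqref{add},
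\[
\pi_N(w^*)\leq v(N_0)-x_0\leq\pi_N(c-a).
\]
Choose $w\in[c-a,w^*]$ with $\pi_N(w)=v(N_0)-x_0$, and set $x_i=\pi_i(w)$. For non-empty $S\subseteq N$, Lemma \ref{price} gives $x(S)\geq\pi_S(w^*)\geq v(S)$. Moreover,
\[
x(S_0)=v(N_0)-\pi_{N\setminus S}(w)\geq v(N_0)-\pi_{N\setminus S}(c-a)=v(S_0).
\]

(ii) By (i), the largest value of $r(N_0)+x_0$ on a non-empty core is $W(a)$, and it is at least $r(N_0)$.

(iii) The first assertion holds because $K_a$ is non-decreasing in $a$. For $a<a'$, adding the optimality inequalities of $d_i(a)$ and $d_i(a')$ gives $d_i(a)\leq d_i(a')$. Hence
\[
R_i(d_i(a'))-R_i(d_i(a))\geq(c-a')(d_i(a')-d_i(a))\geq0.\qedhere
\]
\end{proof}

At a rate above $c$, the value $v(N_0)$ is no larger than at $c$, and every core allocation has $r(N_0)+x_0\leq\sum_iR_i(s_i)-v(N)=W(c)$. Such a rate therefore achieves nothing that $c$ does not.

To construct populations we use the following observation. Let $R$ be non-decreasing with $R(0)=0$, and let $R(q)/q$ be continuous and non-increasing, with a finite limit above $b(0)$ at zero. Then $R$ is the net revenue of the distributor with $t\equiv1$ and $p(q)=1+R(q)/q$.

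\begin{example}\label{ex}
Let $Q=C=100$ and $B(q)=\min\{2q,\,60+q/2\}$, and take
\[
R_1(q)=3\min\{q,40\},\qquad R_2(q)=3\min\{q,10\}+0.6\,(\min\{q,40\}-10)^+ .
\]
AH holds because $s_1=s_2=40$. Table \ref{t1} lists the relevant coalitions.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Coalition & $q_1$ & $q_2$ & $r$ & $v$\\ \hline
$\{1\}$ & 40 & -- & 80 & 40\\
$\{2\}$ & -- & 10 & 20 & 10\\
$N$ & 40 & 40 & 100 & 68\\
$N_0$, $a<0.4$ & 40 & 10 & $50+50a$ & $100-50a$\\
$N_0$, $a\geq0.4$ & 40 & 40 & $80+20a$ & $88-20a$\\ \hline
\end{tabular}
\caption{Orders, revenues and values in Example \ref{ex}.}\label{t1}
\end{table}

Here $B(y)=100$, while $W(a)$ equals $82$ for $a<0.4$ and $100$ otherwise. The viable rates form the interval $[0.4,1]$. At $a=0.5$, the price $w=1.64$ gives the stable and satisfactory allocation $(10,\,54.4,\,13.6)$.

Neither of the earlier formulas works at any viable rate. The MPC-allocation charges the farmer's revenue to the distributors in proportion to their orders, which leaves distributor 2 with $48-50<v(\{2\})$. The FC-allocation pays the farmer $\sum_i\min_{S\ni i}(v(S_0)-v(S))/|S|$. This is at most $(10-10a)+(-2-60a)$, whereas he needs $20-20a$.
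\end{example}

\section{Price lists that admit a viable rate}

Define the \emph{break-even rate}, which is the farmer's margin per unsold kilogram, by
\[
e(q)=\frac{(b(q)-c)\,q}{Q-q}\quad(0\leq q<Q),\qquad e(Q)=+\infty.
\]
It is continuous on $[0,Q)$, vanishes at $0$ and is positive elsewhere. Its name comes from the identity
\begin{equation}\label{gap}
B(q)-K_a(q)=(e(q)-a)(Q-q)\qquad(q<Q).
\end{equation}
In this notation, the condition SC reads $0<a\leq\min_Se(q^S_S)$. In Example \ref{ex} it requires $a\leq1/9$, and so it excludes every viable rate.

Let $Y(a)$ be the largest $z\in[0,Q]$ such that $B-K_a$ is non-decreasing on $[0,z]$. Up to that quantity, the marginal list price is at least $c-a$. The function $Y$ is non-decreasing, and $Y(c)=Q$. Both $e$ and $Y$ depend only on the farm.

\begin{lemma}\label{suff}
Under AH, a rate $a\in[0,c]$ is viable whenever $a\leq e(y)$ and $y\leq Y(a)$.
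\end{lemma}

\begin{proof}
First, $q^S_i\leq d_i(a)$ for all $i\in S\subseteq N$. Otherwise, lower $q^S_i$ to $d_i(a)$. Since $q^S_S\leq Y(a)$, the bill falls by at least $(c-a)(q^S_i-d_i(a))$. By the definition of $d_i(a)$, net revenue falls by strictly less, contradicting the optimality of $q^S$. It follows that
\begin{equation}\label{more}
R_i(d_i(a))-R_i(q^S_i)\geq(c-a)(d_i(a)-q^S_i)\geq0.
\end{equation}

Choose $T$ with $q^T_T=y$. As $q^N_N\leq Y(a)$, we have $B(q^N_N)\geq B(q^N_T)+(c-a)q^N_{N\setminus T}$. Therefore
\begin{equation}\label{split}
v(N)\leq v(T)+\pi_{N\setminus T}(c-a).
\end{equation}
By \eqref{gap}, $K_a(y)\leq B(y)$, so $v(T_0)\geq v(T)$. Together with \eqref{add} and \eqref{split}, this gives $v(N_0)\geq v(N)$. Finally, \eqref{more} and \eqref{split} give
\[
W(a)\geq\sum_{i\in T}R_i(q^T_i)+\pi_{N\setminus T}(c-a)-v(N)
\geq\sum_{i\in T}R_i(q^T_i)-v(T)=B(y).
\]
Theorem \ref{core}(ii) applies.
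\end{proof}

The next lemma supplies the populations for the converse results. For $u<z$, write
\[
D(u,z)=\frac{B(z)-B(u)}{z-u}\geq0.
\]

\begin{lemma}\label{test}
Let $0<u<z<Q$ and $\lambda>D(u,z)$. For every $n\geq1$, there is a population of $n$ identical distributors, with AH and concave net revenues, for which every viable rate satisfies $c-\lambda\leq a\leq e(z)$.
\end{lemma}

\begin{proof}
Take $L>\max\{b(0),\lambda\}$ and set
\begin{equation}\label{R}
R(q)=L\min\{q,u\}+\lambda(\min\{q,z\}-u)^+,\qquad R_i(q)=R(nq)/n.
\end{equation}
Then $s_i=z/n$, so AH holds. By concavity, $\sum_iR_i(q_i)\leq R(q_N)$, with equality for equal orders. Hence $v(N)$ and $v(N_0)$ are the maxima of $R-B$ and $R-K_a$ on $[0,z]$, and $q^N_N$ attains the first maximum.

On $[0,u]$, the function $R(q)-B(q)=(L-b(q))q$ is increasing. Also, $R(z)-B(z)>R(u)-B(u)$. Thus $q^N_N>u$. If $a<c-\lambda$, then $d_i(a)=u/n$ and
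\[
W(a)=R(u)-v(N)<R(q^N_N)-v(N)=r(N),
\]
so $a$ is not viable. If $a\geq c-\lambda$, then $v(N_0)=R(z)-K_a(z)$, while $v(N)\geq R(z)-B(z)$. A non-empty core then requires $K_a(z)\leq B(z)$, that is, $a\leq e(z)$.
\end{proof}

We can now answer the first part of our question.

\begin{theorem}\label{exist}
For any farm, the following are equivalent:
\begin{itemize}
\item[(i)] every population with AH has a viable rate;
\item[(ii)] the function $e$ is non-decreasing;
\item[(iii)] for every population with AH, the positive rate $\min\{c,e(y)\}$ is viable.
\end{itemize}
These statements hold whenever $B$ is concave. If they fail, then for every $n$ there is a counterexample to (i) with $n$ identical distributors and concave net revenues.
\end{theorem}

\begin{proof}
Assume (ii), and let $a=\min\{c,e(y)\}$. If $a=c$, then $Y(a)=Q$. Otherwise, $K_a(q)-B(q)=(e(y)-e(q))(Q-q)$ is a product of non-negative, non-increasing functions on $[0,y]$. In both cases $y\leq Y(a)$, and Lemma \ref{suff} gives (iii). Clearly, (iii) implies (i).

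If (ii) fails, there are $0<u<z<Q$ with $e(u)>e(z)$. By \eqref{gap}, the bill equals $K_{e(u)}$ at $u$ and is strictly below it at $z$. Hence
\begin{equation}\label{chord}
D(u,z)<c-e(u)<c-e(z).
\end{equation}
Apply Lemma \ref{test} with $D(u,z)<\lambda<c-e(z)$. Since $c-\lambda>e(z)$, no rate is viable.

Finally, let $B$ be concave and $u<Q$. The concave function $B-K_{e(u)}$ vanishes at $u$ and equals $B(Q)-C>0$ at $Q$. It is therefore non-negative on $[u,Q]$, so $e\geq e(u)$ there.
\end{proof}

For non-decreasing $e$, we have $e(y)=\max_Se(q^S_S)$. A viable rate is thus obtained by replacing the minimum in SC by a maximum and capping the result at $c$. On the other hand, the formula
\begin{equation}\label{alt}
e(q)=c+\frac{B(q)-C}{Q-q}
\end{equation}
shows that (ii) fails whenever the bill is constant on an interval at a level below $C$, as happens with a small minimum charge.

For such price lists we can measure the farmer's loss exactly. Let $W^*$ be the largest value of $r(N_0)+x_0$ over all rates and all core allocations.

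\begin{theorem}\label{share}
Consider a farm for which $e$ is not non-decreasing. The infimum of $W^*/r(N)$ over all populations with AH equals
\[
\gamma=\inf\Big\{\frac{B(u)}{B(z)}:\ 0<u<z<Q,\ e(u)>e(z)\Big\}.
\]
The infimum of $\gamma$ over all such farms with markup $m$ is $m/(1+m)$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} The value $v(N_0)$ is continuous in the rate, and it is at least $v(N)$ at rate $0$. Let $a$ be the largest rate in $[0,c]$ with $v(N_0)\geq v(N)$. By Theorem \ref{core}, $W^*=W(a)$. If $a=c$, then $W^*\geq\sum_iR_i(q^N_i)-v(N)=r(N)$, which suffices because $\gamma\leq1$.

If $a<c$, then $v(N_0)=v(N)$ and $W^*=K_a(d)$, where $d=\sum_id_i(a)$. Put $z=q^N_N$. Each of $N$ and $N_0$ could place the other's order, so
\[
K_a(d)\leq B(d),\qquad B(z)\leq K_a(z).
\]
If $z\leq d$, then $W^*\geq K_a(z)\geq r(N)$. If $z>d$, the order $q^N$ is not optimal for $N_0$, so the second inequality is strict. Thus $e(z)<a\leq e(d)$. Choose $u\in(0,d]$ with $e(u)=a$. Then $W^*\geq K_a(u)=B(u)\geq\gamma\,r(N)$.

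\emph{Upper bound.} Fix $u<z$ with $e(u)>e(z)$. Write $D=D(u,z)$ and $\Lambda(q)=B(u)+D(q-u)$. By \eqref{chord}, $\Lambda(0)>0$ and $\Lambda(Q)<C$. Choose $\varepsilon>0$ with $\varepsilon Q<C-\Lambda(Q)$. Take one distributor with
\[
R_1(q)=\min\{B(q),\Lambda(q)\}+\varepsilon q\qquad(0\leq q\leq z),
\]
and $R_1$ constant beyond $z$. The quotient $R_1(q)/q$ is non-increasing and tends to $b(0)+\varepsilon$ at zero. This is therefore a net revenue, with $s_1=z$, $v(N)=\varepsilon z$ and $r(N)=B(z)$.

If $c-a\leq D+\varepsilon$, then $K_a(q)\geq C-\varepsilon Q-D(Q-q)>\Lambda(q)$. In this case $v(N_0)<\varepsilon z$ and the core is empty. If $c-a>D+\varepsilon$, then $d_1(a)\leq u$, so $W(a)\leq R_1(u)-\varepsilon z<B(u)$. Hence $W^*/r(N)<B(u)/B(z)$.

\emph{Worst farm.} For any pair in the definition of $\gamma$,
\[
B(u)>e(u)(Q-u)>e(z)(Q-z)=B(z)-cz\geq\frac{m}{1+m}B(z).
\]
For sharpness, take $Q=C=1$ and $B(q)=\min\{Lq,(1+m)\max\{q,z\}\}$, with $L$ large and $z$ small. Then $e(z)=mz/(1-z)$. The point $u=e(z)/(L-1)$ satisfies $u<z$, $B(u)=Lu$ and $e(u)=e(z)/(1-u)>e(z)$. As $L\to\infty$ and $z\to0$, the ratio $B(u)/B(z)$ tends to $m/(1+m)$.
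\end{proof}

The conflict with SC in Example \ref{ex} arises as soon as the marginal list price falls below the unit cost somewhere.

\begin{proposition}\label{sc}
Every population with AH has a viable rate satisfying SC if and only if $B(q)-cq$ is non-decreasing on $[0,Q]$.
\end{proposition}

\begin{proof}
If it is non-decreasing, then $Y\equiv Q$. By Lemma \ref{suff}, every rate in $(0,c]$ satisfying SC is viable, and such rates exist.

Otherwise, choose $0<u<z<Q$ and $\lambda$ with $D(u,z)<\lambda<c$. Let $R_1=R$ be as in \eqref{R}, and let $R_2(q)=L\min\{q,\varepsilon\}$, where $z+\varepsilon<Q$. Alone, distributor 2 orders $\varepsilon$. For small $\varepsilon$, SC therefore forces $a\leq e(\varepsilon)<c-\lambda$, and
\[
W(a)\leq R(u)+L\varepsilon-v(\{1\})<R(q^{\{1\}}_1)-v(\{1\})=r(\{1\}).
\]
The strict inequality holds for small $\varepsilon$ because $q^{\{1\}}_1>u$.
\end{proof}

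\section{Menus of compensation rates}

The rate in Theorem \ref{exist} depends on the distributors through $y$. A cooperative may instead wish to post a few standard contracts before it knows who the distributors are.

\begin{definition}
A finite set of rates in $[0,c]$ is a \emph{complete menu} for a farm if it contains a viable rate for every population with AH.
\end{definition}

By Theorem \ref{exist}, a complete menu can exist only if $e$ is non-decreasing. In that case, define the non-decreasing sequence
\begin{equation}\label{greedy}
a^*_1=0,\qquad a^*_{j+1}=\min\{c,\,e(Y(a^*_j))\}.
\end{equation}

\begin{theorem}\label{menu}
Let $e$ be non-decreasing. Rates $a_1\leq\dots\leq a_k$ in $[0,c]$ form a complete menu if and only if
\begin{equation}\label{chain}
a_1=0,\qquad a_{j+1}\leq e(Y(a_j))\ \ (j<k),\qquad Y(a_k)=Q.
\end{equation}
In that case, for every population with AH, the largest listed rate not exceeding $e(y)$ is viable. A complete menu with at most $k$ rates exists if and only if $Y(a^*_k)=Q$, and then $\{a^*_1,\dots,a^*_k\}$ is one.
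\end{theorem}

\begin{proof}
Assume \eqref{chain}, and let $j$ be the largest index with $a_j\leq e(y)$. If $j=k$, then $y\leq Y(a_j)$. If $j<k$, then $e(y)<a_{j+1}\leq e(Y(a_j))$, and again $y\leq Y(a_j)$. By Lemma \ref{suff}, $a_j$ is viable.

Conversely, suppose that \eqref{chain} fails. If $a_1>0$, apply Lemma \ref{test} with $z$ so small that $e(z)<a_1$; no listed rate is viable. Otherwise, there is $j$ with $Y(a_j)<Q$ such that either $j=k$ or $e(Y(a_j))<a_{j+1}$. Choose $z'\in(Y(a_j),Q)$, with $e(z')<a_{j+1}$ if $j<k$. The function $B-K_{a_j}$ is not non-decreasing on $[0,z']$. By continuity, there are $0<u<z\leq z'$ and $\lambda$ with $D(u,z)<\lambda<c-a_j$. For the population of Lemma \ref{test}, every viable rate satisfies
\[
a_j<c-\lambda\leq a\leq e(z').
\]
No listed rate does so.

Finally, $e$ and $Y$ are non-decreasing, so \eqref{chain} implies $a_j\leq a^*_j$ by induction, and hence $Y(a^*_k)=Q$. If this last equality holds, then $a^*_1,\dots,a^*_k$ satisfy \eqref{chain}.
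\end{proof}

The rate zero is needed only because orders can be arbitrarily small. If it is known that $y\geq y_0>0$, Lemma \ref{suff} allows it to be replaced by the positive rate $\min\{c,e(y_0)\}$.

\begin{example}
For the farm of Example \ref{ex}, $Y(0)=40$, $e(40)=2/3$ and $Y(2/3)=100$. Hence $\{0,2/3\}$ is a smallest complete menu.

Two examples in Bekolli et al.\ (2023) use the farm with $Q=8000$, $C=4000$ and $b(q)=\max\{3-q/4000,\,1.5\}$. Its bill is not concave. Nevertheless, $e$ increases on $[0,5000]$ because $B(q)-cq$ does, and it increases afterwards by \eqref{alt}. Here $Y(0)=5000$ and $e(5000)>c$, so $\{0,0.5\}$ is a smallest complete menu.
\end{example}

To bound the length of \eqref{greedy} for concave bills, we need an elementary inequality, for which we claim no priority.

\begin{lemma}\label{ineq}
Let $\ell\geq1$ and $\theta=\pi/(\ell+2)$. The maximum of
\[
\Phi(\delta)=\frac{\delta_1}{\delta_1+\dots+\delta_\ell}\prod_{j=1}^{\ell-1}\frac{\delta_{j+1}}{\delta_j+\delta_{j+1}}
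\]
over positive vectors $\delta$ is $(2\cos\theta)^{-(\ell+2)}$.
\end{lemma}

\begin{proof}
The logarithm of a sum of exponentials is convex, so $\log\Phi$ is concave in the variables $\log\delta_j$. It suffices to evaluate $\Phi$ at a critical point.

Put $\sigma_j=\sin j\theta$, $\chi=2\cos\theta$ and $\delta_j=1/(\sigma_j\sigma_{j+1})$. From $\sigma_j+\sigma_{j+2}=\chi\sigma_{j+1}$ and $\sigma_1\delta_j=\cot j\theta-\cot(j+1)\theta$, we obtain
\[
\delta_j+\delta_{j+1}=\frac{\chi}{\sigma_j\sigma_{j+2}},\qquad \sum_{j=1}^\ell\delta_j=\frac{\chi}{\sigma_1^2}.
\]
Since $\sigma_0=\sigma_{\ell+2}=0$ and $\sigma_1^2+\sigma_{j-1}\sigma_{j+1}=\sigma_j^2$, for $1\leq j\leq\ell$ we have
\[
\frac{\partial\log\Phi}{\partial\delta_j}
=\sigma_j\sigma_{j+1}-\frac{\sigma_1^2+\sigma_{j-1}\sigma_{j+1}+\sigma_j\sigma_{j+2}}{\chi}=0.
\]
At this point, using $\sigma_\ell=\sigma_2=\chi\sigma_1$,
\[
\Phi=\chi^{-2}\prod_{j=1}^{\ell-1}\frac{\sigma_j}{\chi\sigma_{j+1}}=\chi^{-(\ell+2)}.\qedhere
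\]
\end{proof}

\begin{theorem}\label{size}
Let $k\geq2$ and $m>0$. Every farm with a concave bill and markup $m$ has a complete menu of at most $k$ rates if and only if
\[
m\geq m_k:=\Big(2\cos\frac{\pi}{k+1}\Big)^{-(k+1)}.
\]
\end{theorem}

\begin{proof}
Choose units so that $Q=C=1$, and put $\ell=k-1$. For a concave bill, $Y(a)$ is the largest maximizer of $B-K_a$, and this function equals $m$ at $1$.

\emph{Sufficiency.} Suppose that $k$ rates do not suffice. By Theorem \ref{menu}, $y_j:=Y(a^*_j)<1$ for $j\leq k$. In particular $a^*_k<1$, so the cap in \eqref{greedy} is inactive up to this term. For $j\leq\ell$, set
\[
h_j=(B-K_{a^*_j})(y_j)>m,\qquad \delta_j=a^*_{j+1}-a^*_j=\frac{h_j}{1-y_j}.
\]
Then $h_1\leq\delta_1$ and $\sum_j\delta_j=a^*_k<1$. For $j<\ell$, the optimality of $y_j$ gives Radzik's estimate
\[
h_j\geq(B-K_{a^*_j})(y_{j+1})=h_{j+1}+\delta_j(1-y_{j+1})
=h_{j+1}\frac{\delta_j+\delta_{j+1}}{\delta_{j+1}}.
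\]
Multiplying these inequalities and applying Lemma \ref{ineq}, we get
\[
m<h_\ell\leq\Phi(\delta)\sum_j\delta_j<m_k.
\]

\emph{Necessity.} Let $m<m_k$, and choose $\tau\in(0,1)$ with $\tau^2m_k>m$. Scale a maximizer $\delta$ of $\Phi$ so that $\sum_j\delta_j=\tau$. Define
\[
h_1=\tau\delta_1,\qquad h_{j+1}=\frac{h_j\delta_{j+1}}{\delta_j+\delta_{j+1}}\ \ (j<\ell),\qquad
z_j=1-\frac{h_j}{\delta_j}\ \ (j\leq\ell).
\]
Then $h_\ell=\tau^2m_k>m$. Take $0<\varepsilon<\min\{h_\ell-m,\,1-\tau\}$, and put
\[
h_k=m+\varepsilon,\qquad z_k=1-\frac{h_\ell-h_k}{\delta_\ell},\qquad z_{k+1}=1.
\]
These definitions give $0<z_1<\dots<z_k<1$ and $h_j-h_{j+1}=\delta_j(1-z_{j+1})$ for $j\leq\ell$.

For $j\leq k$, let $\alpha_j=\sum_{i<j}\delta_i$ and $L_j(q)=h_j+\alpha_j(1-q)$. Define
\[
B(q)=(1-\varepsilon)q+\min\{h_1q/z_1,\,L_1(q),\dots,L_k(q)\}.
\]
Since $L_{j+1}(q)-L_j(q)=\delta_j(z_{j+1}-q)$, the minimum equals $h_1q/z_1$ on $[0,z_1]$ and $L_j$ on $[z_j,z_{j+1}]$. Thus $B$ is concave and piecewise linear, with $B(0)=0$, $B(1)=1+m$ and smallest slope $1-\varepsilon-\tau>0$. It is the bill of a farm with markup $m$.

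On $[z_j,z_{j+1}]$ we have $B(q)-K_{\alpha_j}(q)=h_j-\varepsilon q$. Hence $Y(\alpha_j)\leq z_j$ for $j\leq k$, and
\[
e(z_j)\leq\alpha_j+\frac{h_j}{1-z_j}=\alpha_{j+1}\qquad(j\leq\ell).
\]
By induction, $a^*_j\leq\alpha_j$. Therefore $Y(a^*_k)\leq z_k<1$, and Theorem \ref{menu} shows that $k$ rates do not suffice.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$k$ & 2 & 3 & 4 & 5 & 6 & 7\\ \hline
$m_k$ & $100\%$ & $25\%$ & $9.02\%$ & $3.70\%$ & $1.62\%$ & $0.74\%$\\ \hline
\end{tabular}
\caption{Markup from which $k$ rates suffice for concave bills (rounded).}\label{t2}
\end{table}

Table \ref{t2} gives the first thresholds. Since $m_k\sim2^{-(k+1)}$, the worst concave bill needs $\log_2(1/m)+O(1)$ rates as $m\to0$. Many more are needed if the menu is not adapted to the price list.

\begin{proposition}\label{univ}
Fix $Q$, $C$ and $m>0$. Rates $a_1<\dots<a_k$ in $[0,c]$ form a complete menu for all concave bills with markup $m$ if and only if $a_1=0$, $a_k=c$ and $a_{j+1}-a_j\leq mc$ for all $j<k$. The smallest such menu has $\lceil1/m\rceil+1$ rates.
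\end{proposition}

\begin{proof}
Again let $Q=C=1$. If $Y(a)<1$, then $(B-K_a)(Y(a))>m$, so $e(Y(a))>a+m$ by \eqref{gap}. The stated conditions therefore imply \eqref{chain}.

Conversely, \eqref{chain} gives $a_1=0$. If $a_j<1$, take $a_j<\alpha<1$, $L>1+m$ and
\[
B(q)=\min\{Lq,\ 1+m-(1-\alpha)(1-q)\}.
\]
Its kink is at $u=(m+\alpha)/(L-1+\alpha)<1$, and $Y(a_j)=u$. By \eqref{chain}, $j<k$ and
\[
a_{j+1}\leq e(u)=\alpha+\frac{m}{1-u}.
\]
In particular, $a_k=1$. Letting $L\to\infty$ and $\alpha\downarrow a_j$ gives $a_{j+1}\leq a_j+m$.
\end{proof}

\section{Concluding Remarks}

With an ample harvest, a conflict between stability and the farmer's incentives can have three causes. If the cause is the allocation rule, a common-price allocation removes it. If it is the rate, no allocation helps, and the remedy may be a rate that SC forbids. If it is the price list, no rate helps. This last case can occur exactly when the break-even rate is not monotone, and Theorem \ref{share} measures the loss. For concave bills a finite menu always suffices, and the markup determines its worst-case size.

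We have treated the distributors' data as known when a rate is selected from the menu. One further question is whether that selection can be made robust to misreported orders. Another is to find complete menus for populations that do not satisfy AH. A third is to let the farmer choose the price list in anticipation of the agreement.

\begin{thebibliography}{99}
\bibitem{} Bekolli, A., Guardiola, L.A., Meca, A. (2023). Profit allocation in agricultural supply chains: exploring the nexus of cooperation and compensation. arXiv:2307.11065.
\bibitem{} Chen, X. (2009). Inventory centralization games with price-dependent demand and quantity discount. \emph{Operations Research} 57, 1394--1406.
\bibitem{} Dadush, D., Koh, Z.K., Natura, B., V\'egh, L.A. (2020). An accelerated Newton--Dinkelbach method and its application to two variables per inequality systems. arXiv:2004.08634.
\bibitem{} Dinkelbach, W. (1967). On nonlinear fractional programming. \emph{Management Science} 13, 492--498.
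\bibitem{} Garc\'ia-Mart\'inez, J.A., Meca, A., Vergara, G.A. (2022). Cooperative purchasing with general discount: a game theoretical approach. \emph{Mathematics} 10, 4195.
\bibitem{} Groote Schaarsberg, M., Borm, P., Hamers, H., Reijnierse, H. (2013). Game theoretic analysis of maximum cooperative purchasing situations. \emph{Naval Research Logistics} 60, 607--624.
\bibitem{} Guardiola, L.A., Meca, A., Puerto, J. (2023). Allocating the surplus induced by cooperation in distribution chains with multiple suppliers and retailers. arXiv:2303.00868.
\bibitem{} Guardiola, L.A., Meca, A., Timmer, J. (2007). Cooperation and profit allocation in distribution chains. \emph{Decision Support Systems} 44, 17--27.
\bibitem{} Mas-Colell, A. (1980). Remarks on the game-theoretic analysis of a simple distribution of surplus problem. \emph{International Journal of Game Theory} 9, 125--140.
\bibitem{} Moulin, H. (1987). A core selection for regulating a single-output monopoly. \emph{RAND Journal of Economics} 18, 397--407.
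\bibitem{} Radzik, T. (1998). Fractional combinatorial optimization. In \emph{Handbook of Combinatorial Optimization}, Vol.\ 1, Kluwer, 429--478.
\bibitem{} Willig, R.D. (1978). Pareto-superior nonlinear outlay schedules. \emph{Bell Journal of Economics} 9, 56--69.
\end{thebibliography}

\end{document}
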